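# The Critical Correlation for Conditional Flow Matching Between Paired Markov Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Nagaraj, Roy and Sarkar (2026) prove that conditional flow matching transports one Markov process exactly to another when the two training trajectories are independent. Their electroencephalography (EEG) experiment trains instead on paired recordings, with up to 32 steps of context. We determine how far independence can be weakened. Consider Gaussian autoregressions with relaxation time $\tau$, context length $k$, and jointly Gaussian training trajectories of maximal correlation $r$. In every dimension, the critical correlation is of order $1/\log(2k\tau)$. Below this order, the generated trajectory has relative error $O(r\log(2k\tau))$ at all horizons. Above it, there are pairings for which the population velocity, integrated exactly, produces exponentially growing states. We also obtain two sharp constants. For scalar processes and $k=1$, the critical correlation is asymptotic to $(\sqrt2-1)\pi/\log\tau$. For long contexts, every $r>0$ permits explosion, even between two white noises, and the largest growth rate is $\exp(-(\pi^2/4+o(1))/r)$ as $r\to0$.

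## 1 Introduction

Time-series adaptation asks for a map that makes recordings from one subject or device behave like those from another. Kumar et al. (2026) construct such a map for Markov processes. They fit a flow from the next source state to the next target state, conditional on both current states, and apply it recursively to a fresh source trajectory. If the training trajectories are independent, the population version of this procedure reproduces the target dynamics exactly.

Calibration data are often dependent by design. Two sensors observe the same scene, or two subjects view the same images. The EEG experiment of Kumar et al. is of this kind, and their Appendix E notes that the theory assumes independence. They also list longer memory as an open direction. This leads to the question:

*How strongly may the two training trajectories be **correlated** before the learned transport stops following the target dynamics?*

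Strong correlation causes trouble in a simple example. Let $(y_j)$ and $(\xi_j)$ be independent standard Gaussian white noises, and set $x_j=-ry_{j-1}+\sqrt{1-r^2}\,\xi_j$. Both $x$ and $y$ are white, so copying the source is an exact transport. On a fresh source $x'$, however, the population flow produces
$$\hat y_j=\frac{x'_j+r\hat y_{j-1}}{\sqrt{1-r^2}}.$$
It tries to remove an influence of the target on the source that is absent at generation time. The output grows exponentially when $r>1/\sqrt2$.

One might hope that some fixed small correlation is always harmless. *We show that none is. In the Gaussian model, the tolerable correlation is of order $1/\log(2k\tau)$, where $k$ is the number of past states supplied to the flow and $\tau$ is the relaxation time.*

**Our approach.** In the Gaussian model, generation is a linear filter whose numerator and denominator solve a prediction problem for the paired process. Explosion comes from a zero of the denominator inside the unit disc. We give the two trajectories a weak common component with a $90^\circ$ phase difference. Each doubling of the time scale then rotates the numerator–denominator pair by an angle of order $r$, and a total rotation of $45^\circ$ creates a zero. Bounds for the Riesz projection show that no pairing does substantially more damage.

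### 1.1 Our results

**Critical correlation.** Theorem 2 shows that the smallest correlation permitting explosion is $\Theta(1/\log(2k\tau))$, with constants independent of dimension. The failure involves no estimation, approximation or discretization error, so more data cannot remove it.

**Accuracy below the threshold.** Theorem 1 bounds the relative error of every linear statistic of $n$ generated states by $O(r\log(2\min\{n,k\tau\}))$, whenever this quantity is small. The logarithm cannot be dropped.

**One-step context.** For the algorithm and scalar Gaussian processes analyzed by Kumar et al., Theorem 3 identifies the critical correlation as $(\sqrt2-1+o(1))\pi/\log\tau$. A source with relaxation time $\sqrt\tau$ attains it.

**Long contexts.** Theorem 4 gives, for each $0<r\le1/2$, one pairing of two white noises that explodes for every sufficiently long context. Its growth rate has the optimal exponent $\pi^2/4$ among all Gaussian pairings in all dimensions. Corollary 1 extends the failure to stochastic samplers, including exact sampling from the conditional law of the next target state.

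### 1.2 Related work

The closest work is Kumar et al. (2026), whose results cover $r=0$ and $k=1$. Flow matching preserves marginals under dependent endpoint couplings (Liu et al., 2023; Albergo et al., 2024). Cheng and Schwing (2025) observe that, in conditional generation, a coupling can skew the conditional source law seen during training. We study what happens when such a bias is fed back recursively.

Armegioiu (2026) bounds the propagation of one-step errors in autoregressive flow matching. Simchowitz et al. (2025) prove that imitation learning can amplify estimation error exponentially. Our examples have no estimation error. They arise from treating a conditional law as the response to an intervention, a distinction that Ortega et al. (2021) discuss for sequence models. Jointly stationary processes have long been represented as feedback loops, whose separate components need not be stable (Gevers and Anderson, 1981). To our knowledge, the correlation needed for instability has not been determined before.

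Logarithmic losses in spectral factorization are known (Boche and Pohl, 2007). The $L^p$ perturbation step in Theorem 1 is borrowed from work on Steklov's problem for orthogonal polynomials (Denisov and Rush, 2017; Denisov, 2018). The example in Theorem 4 uses a classical Fisher–Hartwig jump symbol and compares finite and infinite predictors in the manner of Baxter (1962).

## 2 Preliminaries and notation

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$ for a random vector. Points of the unit circle are $z=e^{\mathrm i\omega}$ with $\omega\in(-\pi,\pi]$, and $m$ is normalized arc length. For $\mathbb C^d$-valued functions, $\|f\|_p$ and $\langle f,g\rangle$ refer to $m$. The Hardy spaces are $H^p$, and $P_{\ge j}$ keeps the Fourier coefficients of index at least $j$.

**Three estimates on the circle.** For $2\le p<\infty$, Hollenbeck and Verbitsky (2000) prove
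$$\|P_{\ge j}f\|_p\le\frac{\|f\|_p}{\sin(\pi/p)}\le\frac p2\|f\|_p.\tag{1}$$
Averaging over complex Gaussian projections extends this from scalar to vector functions. We also use the standard bound
$$\|h(z)\|\le(1-|z|^2)^{-1/p}\|h\|_p\qquad(h\in H^p,\ |z|<1).\tag{2}$$

Finally, let $0\le b\le1-1/\tau$. The quantity $|1-be^{\mathrm i\omega}|$ is at least $1/\tau$. It is also at least $|\sin\omega|$ for $|\omega|\le\pi/2$, and at least $1$ otherwise. Therefore
$$\frac1{|1-be^{\mathrm i\omega}|}\le1+\min\Big\{\tau,\frac1{|\omega|}\Big\},\qquad
\int_{|\omega|\le h}\frac{dm}{|1-bz|}\le\frac{\log(h\tau)}\pi+\frac32\tag{3}$$
for $1/\tau\le h\le\pi$. In particular, the integral over the whole circle is at most $\pi^{-1}\log\tau+2$.

**Maximal correlation.** The maximal correlation of two processes is the supremum of $\operatorname{Corr}(U,V)$ over square-integrable functions $U$ of the first and $V$ of the second. For jointly Gaussian processes, linear functions suffice (Kolmogorov and Rozanov, 1960).

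## 3 Problem and model

We keep each training process Markov and allow the two to be dependent.

**Model 1 (Paired Gaussian trajectories).** Fix $d,k\in\mathbb N$, $\tau\ge1$, and real $d\times d$ matrices with $\|A\|,\|B\|\le\rho:=1-1/\tau$. The source and target are the stationary solutions of
$$x_j=Ax_{j-1}+\epsilon_j,\qquad y_j=By_{j-1}+\zeta_j\qquad(j\in\mathbb Z),$$
where each of $(\epsilon_j)$ and $(\zeta_j)$ is iid $N(0,I)$. A *pairing* is a jointly stationary, jointly Gaussian law of the two noises with maximal correlation $r<1$.

For $f=\sum_jf_jz^j\in L^2$, put $\epsilon[f]=\sum_jf_j^\top\epsilon_{-j}$, and define $\zeta[f]$ likewise. The cross-covariance operator commutes with shifts, so there is a matrix function $\Gamma$ with
$$\mathbb E\,\epsilon[f]\overline{\zeta[g]}=\langle\Gamma f,g\rangle,\qquad\|\Gamma\|_\infty=r.\tag{4}$$
Conversely, every $\Gamma$ with real Fourier coefficients and norm below one defines a pairing. When $d=1$, these coefficients are $\gamma_j=\mathbb E\,\epsilon_0\zeta_{-j}$.

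**Population rollout.** Let $c=(x_{-k:-1},y_{-k:-1})$ be the context. The population velocity is the continuous version of
$$v_t(w,c)=\mathbb E[y_0-x_0\mid(1-t)x_0+ty_0=w,\ c].$$
Let $\Phi_c$ be the time-one map of $\dot w_t=v_t(w_t,c)$. We pad the initial context with zeros, so $x'_j=\hat y_j=0$ for $j\le0$. With fresh iid noises $\epsilon'_j\sim N(0,I)$, the *rollout* is
$$x'_j=Ax'_{j-1}+\epsilon'_j,\qquad\hat y_j=\Phi_{(x'_{j-k:j-1},\,\hat y_{j-k:j-1})}(x'_j)\qquad(j\ge1).\tag{5}$$
For $k=1$, this is Algorithm 1 of Kumar et al. with the population velocity. For $r=0$, the output is exactly the target process started at zero.

The *growth rate* is $\lambda=\limsup_n n^{-1}\log\|\hat y_n\|_{L^2}$. The rollout *explodes* if $\lambda>0$.

**Problem 1 (Critical correlation).** Determine $r_\star(d,k,\tau)$, the infimum of $r$ over instances of Model 1 whose rollout explodes. We set it to $1$ if there are none.

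**The quadrature pairing.** Our main example has $d=1$ and
$$\Gamma(e^{\mathrm i\omega})=-\mathrm ir\operatorname{sign}\omega,\qquad\gamma_j=-\frac{2r}{\pi j}\ \text{ for odd }j,\qquad\gamma_j=0\ \text{ for even }j.\tag{6}$$
Equivalently, each noise takes a fraction $r$ of its power from a common white stimulus, and the target receives that stimulus with a $90^\circ$ phase shift.

## 4 Main results

We first express the rollout as a filter. We then locate the critical correlation up to constants and compute the sharp constants in two regimes. Appendix A contains all proofs.

### 4.1 From one transition to a filter

**Lemma 1 (Transition map).** *Let $m_X(c)=\mathbb E[x_0\mid c]$ and $m_Y(c)=\mathbb E[y_0\mid c]$, with conditional covariances $\Sigma_X$ and $\Sigma_Y$. Then*
$$\Phi_c(w)=m_Y(c)+T\,(w-m_X(c)),\qquad T\Sigma_XT^\top=\Sigma_Y.$$
*The matrix $T$ does not depend on $c$, and its singular values lie in $[(1-r^2)^{1/2},(1-r^2)^{-1/2}]$. If $d=1$, then $T>0$.*

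The linear functions of $y_{-k:-1}$ are the variables $\zeta[h]$ with $h$ in
$$\mathcal K_Y=\Big\{\sum_{j=1}^{k-1}z^jq_j+z^k(I-zB^\top)^{-1}q_k:\ q_1,\dots,q_k\in\mathbb C^d\Big\}.\tag{7}$$
Define $\mathcal K_X$ using $A$, and let $\Pi_X,\Pi_Y$ be the orthogonal projections onto these spaces. By Lemma 1, there are rational matrix functions $F,G$, with real coefficients and no poles in the closed disc, such that
$$q^\top\big(y_0-\Phi_c(x_0)\big)=\zeta[Gq]-\epsilon[Fq],\qquad Gq\in q+\mathcal K_Y,\quad Fq\in T^\top q+\mathcal K_X.\tag{8}$$

**Lemma 2 (The rollout filter).**

*(a) For every $q\in\mathbb C^d$, the functions $f=Fq$ and $g=Gq$ satisfy*
$$g=q+\Pi_Y(\Gamma f),\qquad f=T^\top q+\Pi_X(\Gamma^*g).\tag{9}$$

*(b) Write $H=FG^{-1}=\sum_jH_jz^j$ near zero. Then $\hat y_n-B\hat y_{n-1}=\sum_{j=0}^{n-1}H_j^\top\epsilon'_{n-j}$.*

*(c) If $\lambda>0$, then $\det G$ has a zero of modulus $e^{-\lambda}$. Conversely, if $d=1$ and $G$ has a zero in the open disc, then $\lambda>0$.*

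### 4.2 The critical correlation

The projections in (9) have norm at most $p$ on $L^p$. Taking $p$ logarithmic in the horizon, or in $k\tau$, gives uniform control of the filter.

**Theorem 1 (Accuracy under weak dependence).** *In Model 1, fix $n\ge1$, put $L=\log(2\min\{n,k\tau\})$, and suppose $rL\le1/220$. The rollout can be coupled with a target process $y^\circ$ started at zero so that every linear functional $\ell$ satisfies*
$$\|\ell(\hat y_{1:n})-\ell(y^\circ_{1:n})\|_{L^2}\le600\,rL\,\|\ell(y^\circ_{1:n})\|_{L^2}.$$
*In particular, for the stationary target law $\pi_Y$,*
$$W_2(\operatorname{Law}(\hat y_n),\pi_Y)\le(\rho^n+600\,rL)\,\|y_0\|_{L^2}.$$

The next theorem shows that the range of correlations allowed at all horizons can be enlarged by at most a constant factor.

**Theorem 2 (Critical correlation).** *There is a universal constant $C$ such that, for all $d,k\in\mathbb N$ and $\tau\ge1$,*
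$$\frac1{220\log(2k\tau)}\le r_\star(d,k,\tau)\le\frac C{\log(2k\tau)}.$$

### 4.3 Sharp constants

With one step of context, the pairing changes the feedback coefficient in two ways. The previous target state predicts the source noise. The previous source state also predicts the target noise and is correlated with the previous target state. The second effect is quadratic in $r$, but it is of the same order as the first at the threshold.

**Theorem 3 (One-step context).** *As $\tau\to\infty$,*
$$r_\star(1,1,\tau)=\frac{(\sqrt2-1)\pi+o(1)}{\log\tau}.$$
*The quadrature pairing with $A=1-\tau^{-1/2}$ and $B=1-\tau^{-1}$ attains this asymptotically.*

With long contexts, neither process needs any memory for the rollout to fail.

**Theorem 4 (Long contexts).**

*(a) Let $d=1$ and $A=B=0$. Use the quadrature pairing with $0<r\le1/2$, and put $N_r=\exp\big(\pi^2/(4\operatorname{artanh}r)\big)$. For every $k\ge500N_r$ and every $n\ge1$,*
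$$\|\hat y_n\|_{L^2}\ge\frac1{3N_r}\exp\Big(\frac{2n}{3N_r}\Big)-1.$$

*(b) Let $\lambda_\star(r)$ be the supremum of $\limsup_{k\to\infty}\lambda$ over all $d,\tau,A,B$ and all pairings of correlation at most $r$. As $r\to0$,*
$$\lambda_\star(r)=\exp\Big(-\frac{\pi^2/4+o(1)}r\Big).$$

In part (a), the error is already large at $n=\lceil N_r^2\rceil$, where $r\log n=O(1)$. Thus the horizon condition in Theorem 1 also has the right order.

Adding sampling noise does not repair this example. For $|\theta|<1$ and a fresh $\xi\sim N(0,1)$, consider the rule
$$\hat y=m_Y(c)+\theta\,(x'-m_X(c))+\sqrt{(1-\theta^2)\Sigma_Y}\;\xi.\tag{10}$$

**Corollary 1 (Stochastic samplers).** *In the setting of Theorem 4(a), rule (10) transports $\operatorname{Law}(x_0\mid c)$ to $\operatorname{Law}(y_0\mid c)$. For $\theta=0$, it samples exactly from $\operatorname{Law}(y_0\mid x_0,c)$. Its rollout explodes for every $|\theta|<1$ and every $k\ge500N_r^3$.*

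The case $\theta=0$ is the population limit of a streaming sequence-to-sequence model trained by maximum likelihood on observed contexts.

*Remark (The other training assumptions).* In our examples, the velocity is affine with coefficients continuous in flow time, the regression noise is Gaussian, and the target kernel is a $\rho$-contraction in $W_2$.

The pair can also be made geometrically $\beta$-mixing. Each example is certified by $G(s)<0$ at some $s\in(0,1]$. For fixed $k$, this is an open condition on finitely many covariances. It therefore survives when $\Gamma$ is replaced by a Fejér mean of high order, which does not increase $r$. The pair is then a Gaussian ARMA process, and such processes are geometrically $\beta$-mixing (Mokkadem, 1988).

Finally, take any finite class of continuous, square-integrable velocities containing $v$. By the ergodic theorem, least squares almost surely returns $v$ for all sufficiently long training trajectories. This holds even if the class also contains a velocity whose rollout is exact.

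## 5 Conclusion

In the Gaussian model, the independence assumption of Kumar et al. can be relaxed to maximal correlation of order $1/\log(2k\tau)$ and no further. Longer context, which is harmless for independent Markov trajectories, lowers this tolerance.

Our positive results concern Gaussian pairings only. For $\tau=1$ and $k\to\infty$, Appendix A.5 places $r_\star\log k$ between $\pi^2/8-o(1)$ and $\pi^2/4+o(1)$. We have not determined that constant. We make no claim that the EEG model of Kumar et al. is unstable, since it uses short recordings and an additional supervised loss.

## A Proofs

### A.1 The transition map and the rollout filter

**Proof of Lemma 1.** By (4),
$$\mathbb E|\zeta[g]-\epsilon[f]|^2\ge\|f\|_2^2+\|g\|_2^2-2r\|f\|_2\|g\|_2\ge(1-r^2)\max\{\|f\|_2^2,\|g\|_2^2\}.\tag{11}$$
Hence $(x_0,y_0,c)$ is a nondegenerate Gaussian vector. Constants are orthogonal to $\mathcal K_X$ and $\mathcal K_Y$, so (11) also gives $\Sigma_X,\Sigma_Y\succeq(1-r^2)I$. Both matrices are at most $I$ because $c$ contains the previous states.

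Let $w_t=(1-t)x_0+ty_0$, with conditional mean $\bar w_t$ and conditional covariance $S_t\succ0$ given $c$. Gaussian conditioning gives
$$v_t(w,c)=m_Y-m_X+M_t(w-\bar w_t),\qquad M_t=\operatorname{Cov}(y_0-x_0,w_t\mid c)\,S_t^{-1}.$$
The flow is therefore $w\mapsto\bar w_t+T_t(w-m_X)$, where $\dot T_t=M_tT_t$ and $T_0=I$. Both $S_t$ and $T_tS_0T_t^\top$ solve $\dot S=M_tS+SM_t^\top$, so they agree.

Set $T=T_1$. Then $\Sigma_Y^{-1/2}T\Sigma_X^{1/2}$ is orthogonal, which gives the singular value bounds. For $d=1$, $T=\exp\int_0^1M_t\,dt>0$. ∎

**Proof of Lemma 2.** (a) The residual in (8) equals $q^\top[(y_0-m_Y)-T(x_0-m_X)]$, so it is uncorrelated with $c$. By (4), this means $g-\Gamma f\perp\mathcal K_Y$ and $f-\Gamma^*g\perp\mathcal K_X$. These are the equations (9).

(b) Identity (8) is obtained by expressing states as linear functions of past noises, so it also holds for sequences that vanish before time one. In the rollout, its left side is zero at every time. Writing $\hat\zeta_j=\hat y_j-B\hat y_{j-1}$, we obtain $\sum_jG_j^\top\hat\zeta_{n-j}=\sum_jF_j^\top\epsilon'_{n-j}$. Since $G(0)=I$, we can invert this convolution.

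(c) Let $Y=FG^{-1}(I-zB^\top)^{-1}=\sum_jY_jz^j$. By (b), $\mathbb E\|\hat y_n\|^2=\sum_{j<n}\|Y_j\|_{\rm F}^2$. Thus $\lambda>0$ exactly when $Y$ has a pole in the open disc, and its smallest pole then has modulus $e^{-\lambda}$. Such a pole is a zero of $\det G$.

For the converse, let $d=1$ and $G(z_0)=0$ with $0<|z_0|<1$. It suffices to show $F(z_0)\ne0$. By the orthogonality in (a), the pair $(F,G)$ minimizes $\mathbb E|\zeta[g]-\epsilon[f]|^2$ over $f\in T+\mathcal K_X$ and $g\in1+\mathcal K_Y$. The minimum is positive by (11). The admissible $g$ are the polynomials of degree at most $k$ with constant term one, divided by $1-Bz$. The admissible $f$ have the analogous form.

If $F(z_0)=0$, multiply both functions by $(1-\bar z_0z)/(1-z/z_0)$. They remain admissible. The multiplier has modulus $|z_0|$ on the circle, so the objective is multiplied by $|z_0|^2<1$. This contradicts minimality. ∎

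### A.2 Accuracy under weak dependence

**Proof of Theorem 1.** We bound the filter in $L^p$, pass to pointwise bounds, and then couple the trajectories.

*Step 1: the projections.* Let $\tilde\zeta_j$ be $y_j-\mathbb E[y_j\mid y_{j+1}]$, normalized to have identity covariance. The reversed target is Gaussian and Markov, so $\tilde\zeta_j$ is independent of $y_{j+1},y_{j+2},\dots$, and $(\tilde\zeta_j)$ is white. Hence $q^\top\tilde\zeta_0=\zeta[\Theta q]$ for a matrix function $\Theta$ that is unitary on the circle.

The closed span of $(y_j)_{j\le-1}$ is the orthogonal sum of the span of $y_{-k:-1}$ and the closed span of $(\tilde\zeta_j)_{j\le-k-1}$. Therefore
$$\Pi_Y=P_{\ge1}-\Theta P_{\ge k+1}\Theta^*.$$
By (1), $\Pi_Y$ has norm at most $p$ on $L^p$. The same holds for $\Pi_X$.

Take $p=5L\ge2$, so that $rp\le1/44$. For a unit vector $q$, let $\delta=\max\{\|Gq-q\|_p,\|Fq-T^\top q\|_p\}$. Equation (9) gives
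$$\delta\le rp\big((1-r^2)^{-1/2}+\delta\big),\qquad\text{and hence}\qquad\delta\le2rp.\tag{12}$$

*Step 2: pointwise bounds.* Put $R=e^{-1/n}$. We claim that every $h$ in $\mathcal K_X$ or $\mathcal K_Y$ satisfies $\|h(z)\|\le2e\|h\|_p$ for $|z|\le R$. If $n\le k\tau$, this follows from (2) and $1-R^2\ge1/(2n)$.

Suppose $n>k\tau$. In (7), each $q_j$ is a Fourier coefficient of $h$, so $\|q_j\|\le\|h\|_\infty$. Thus
$$\|h'\|_\infty\le\Big(\sum_{j<k}j+\sum_{l\ge0}(k+l)\rho^l\Big)\|h\|_\infty\le3(k\tau)^2\|h\|_\infty.$$
It follows that $\|h(z)\|\ge\|h\|_\infty/2$ on an arc of measure $1/(6\pi(k\tau)^2)\ge(2k\tau)^{-5}=e^{-p}$. So $\|h\|_\infty\le2e\|h\|_p$, which proves the claim.

With $\eta=55rL\le1/4$, the claim and (12) yield
$$\|G(z)-I\|\le\eta,\qquad\|F(z)-T^\top\|\le\eta\qquad(|z|\le R).$$
Let $O$ be the orthogonal polar factor of $T$. Lemma 1 gives $\|T-O\|\le r^2\le\eta$. Consequently, on $|z|\le R$, the function $H$ is analytic and
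$$\|H-O^\top\|=\|(F-O^\top G)G^{-1}\|\le4\eta.$$

*Step 3: the coupling.* Drive $y^\circ$ by the noises $O\epsilon'_j$. By Lemma 2(b), the noises driving $\hat y_{1:n}$ differ from these by $\mathcal E\epsilon'_{1:n}$, where $\mathcal E$ is the block lower triangular Toeplitz matrix of $H^\top-O$.

Conjugating $\mathcal E$ by $\operatorname{diag}(R^jI)$ replaces its symbol by $H(Rz)^\top-O$. Therefore $\|\mathcal E\|\le4\eta R^{-n}\le600rL$. A linear functional of the states is an inner product of the driving noises with a fixed vector $a$. The two $L^2$ norms in the theorem are then $\|\mathcal E^\top a\|$ and $\|a\|$, which proves the first bound.

Apply it to each coordinate of the last state. The second bound follows from $\|y_n^\circ\|_{L^2}\le\|y_0\|_{L^2}$ and $W_2(\operatorname{Law}(y_n^\circ),\pi_Y)\le\rho^n\|y_0\|_{L^2}$. ∎

### A.3 One-step context

**Proof of Theorem 3.** We compute the feedback coefficient, bound it over all pairings, and evaluate it for (6).

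Write $a=A$, $b=B$, and
$$\alpha=\mathbb E\,\epsilon_0y_{-1},\qquad\beta=\mathbb E\,\zeta_0x_{-1},\qquad\kappa=\mathbb E\,x_{-1}y_{-1}.$$
Let $\Delta=1-(1-a^2)(1-b^2)\kappa^2\in[1-r^2,1]$. By Lemma 1,
$$\Phi_c(w)=by_{-1}+T(w-ax_{-1})+\mathbb E[\zeta_0-T\epsilon_0\mid x_{-1},y_{-1}].$$
The variable $\zeta_0-T\epsilon_0$ has covariances $\beta$ and $-T\alpha$ with the two regressors. The total coefficient of $y_{-1}$ is therefore
$$\mu=b+(1-b^2)S,\qquad S=-\frac{T\alpha+(1-a^2)\kappa\beta}\Delta.\tag{13}$$
Since $G=(1-\mu z)/(1-bz)$, Lemma 2(c) shows that the rollout explodes exactly when $|\mu|>1$.

*All pairings.* Put $h=1-|a|\ge1/\tau$ and
$$\sigma=\frac r\pi\log\tau,\qquad s=\frac r\pi\log\frac1h\in[0,\sigma].$$
Assume $\sigma\le1$. By (3) and (4), $|\alpha|\le\sigma+2r$ and $|\beta|\le s+2r$. Also,
$$(1-a^2)|\kappa|\le r\int\frac{1-a^2}{|1-az|}\cdot\frac1{|1-bz|}\,dm.$$

Split this integral at the arc of half-length $h$ centered at $1$ if $b\ge0$, and at $-1$ otherwise. On the arc, the first factor is at most $2$, so (3) bounds the contribution by $\frac2\pi\log(h\tau)+3$. Off the arc, Cauchy–Schwarz and the pointwise bound in (3) give $\sqrt{1-a^2}\cdot O(h^{-1/2})=O(1)$.

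Hence $(1-a^2)|\kappa|\le2(\sigma-s)+O(r)$. As $\tau\to\infty$, we have $r\to0$ and $T,\Delta=1+O(r^2)$. Uniformly over instances,
$$|S|\le\sigma+2s(\sigma-s)+O(r)\le\sigma+\sigma^2/2+O(r).$$
Suppose $\sigma\le\sigma_0<\sqrt2-1$. For large $\tau$, this gives $|S|\le1/2$, and so $|\mu|\le|b|+(1-b^2)/2\le1$.

*The quadrature pairing.* Summing (6) gives, for $0<a,b<1$,
$$\alpha=-\frac{2r}{\pi b}\operatorname{artanh}b,\qquad\beta=\frac{2r}{\pi a}\operatorname{artanh}a,\qquad\kappa=-\frac{2r}\pi\cdot\frac{\operatorname{artanh}b-\operatorname{artanh}a}{1-ab}.$$
Fix $\sigma>\sqrt2-1$, and take $r=\pi\sigma/\log\tau$, $a=1-\tau^{-1/2}$ and $b=1-\tau^{-1}$. Then $\alpha\to-\sigma$, $\beta\to\sigma/2$ and $(1-a^2)\kappa\to-\sigma$. Thus $S\to\sigma+\sigma^2/2>1/2$, and
$$\mu-1=(1-b)\big((1+b)S-1\big)>0$$
for large $\tau$. ∎

*Remark (The logarithm in the error bound).* Take the quadrature pairing with $a=0$, $b=1-1/\tau$ and fixed $0<\sigma<1/2$. Then $\alpha,\kappa\to-\sigma$ and $\beta=2r/\pi\to0$. Hence $S\to\sigma$, $T\to1$, and the coefficient of $x_{-1}$ in $\Phi_c$ tends to zero. The ratio of generated to target stationary variance tends to $\lim(1-b^2)/(1-\mu^2)=1/(1-2\sigma)$. The relative error in standard deviation is therefore asymptotically at least $\sigma=(r/\pi)\log\tau$.

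### A.4 Long contexts

**Proof of Theorem 4(a).** We solve the infinite-context problem explicitly and compare the finite predictor with it.

The pairing (6) is invariant under $(\epsilon,\zeta)\mapsto(\zeta,-\epsilon)$. The conditional covariance of $(x_0,y_0)$ is therefore a multiple of the identity, and $T=1$. Both projections in (9) equal the projection $\Pi$ onto $\mathcal K=\operatorname{span}(z,\dots,z^k)$. Put $\phi=G+\mathrm iF$ and $W=1+r\operatorname{sign}\omega$. Since $\bar\Gamma=-\Gamma$, equation (9) gives
$$\Pi(W\phi)=0,\qquad\phi\in1+\mathrm i+\mathcal K.\tag{14}$$

*Step 1: the infinite predictor.* Let $\nu=\pi^{-1}\operatorname{artanh}r<0.18$, and define
$$\psi(z)=(1+\mathrm i)\exp\Big(\mathrm i\nu\log\frac{1+z}{1-z}\Big).$$
Both $\psi$ and $1/\psi$ are bounded and analytic in the disc. On the circle, $|\psi|^2=2e^{-\pi\nu\operatorname{sign}\omega}$. Thus $\|\psi\|_\infty^2\le2\sqrt3$ and $W|\psi|^2=2\sqrt{1-r^2}$. It follows that $W\psi$ is a multiple of $1/\bar\psi$, so it has no positive frequencies.

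*Step 2: finite context.* By (14), $\phi-\psi$ is orthogonal to $\mathcal K$ in $L^2(W\,dm)$. The degree-$k$ Taylor polynomial of $\psi$ differs from $\phi$ by an element of $\mathcal K$. Since $\max W/\min W\le3$, Pythagoras' theorem gives
$$\|\phi-\psi\|_2^2\le3\sum_{j>k}|\psi_j|^2.$$
Using $\psi'=2\mathrm i\nu\psi/(1-z^2)$ and Parseval's identity on the circle of radius $R<1$,
$$\sum_jj^2|\psi_j|^2R^{2j-2}\le\frac{4\nu^2\|\psi\|_\infty^2}{1-R^4}.$$
The choice $R=e^{-1/(4l)}$ yields $\sum_{l<j\le2l}|\psi_j|^2\le8e\nu^2\|\psi\|_\infty^2/l$. Summing over $l=k,2k,4k,\dots$ gives
$$\|\phi-\psi\|_2^2\le460\,\nu^2/k.\tag{15}$$

*Step 3: a zero of $G$.* Write $N=N_r=e^{\pi/(4\nu)}\ge80$. Define $s_1\in(0,1)$ by $(1+s_1)/(1-s_1)=eN$. Then $1-s_1\ge2/(3N)$ and $1-s_1^2\ge1/N$. By (2), (15) and $k\ge500N$,
$$|\phi(s)-\psi(s)|<\nu\qquad(0\le s\le s_1).$$
On this interval, $G=\operatorname{Re}\phi$ and $|\psi|=\sqrt2$. Moreover,
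$$\operatorname{Re}\psi(s_1)=\sqrt2\cos\big(\pi/4+\nu\log(eN)\big)=-\sqrt2\sin\nu\le-\nu.$$
Hence $G(s_1)<0<G(0)$, and $G$ has a zero $z_0\in(0,s_1)$. At this zero, $|F(z_0)|=|\phi(z_0)|\ge1$.

*Step 4: growth.* Let $H^{(n)}=\sum_{j<n}H_jz^j$, so that $\|\hat y_n\|_{L^2}=\|H^{(n)}\|_2$. By (15), $\|F\|_2,\|G\|_2\le\|\phi\|_2\le2$. The polynomial $GH^{(n)}-F$ has no terms of degree below $n$. By Cauchy–Schwarz, each of its coefficients has modulus at most $2(\|H^{(n)}\|_2+1)$. Evaluating at $z_0$,
$$1\le2\big(\|H^{(n)}\|_2+1\big)\frac{s_1^n}{1-s_1}\le3N\big(\|H^{(n)}\|_2+1\big)e^{-2n/(3N)}.\qquad∎$$

**Proof of Theorem 4(b).** Part (a) gives $\lambda_\star(r)\ge2/(3N_r)$, which is the required lower bound. For the upper bound, we limit how fast the numerator–denominator pair can rotate.

*Step 1: a limiting zero.* Fix an instance with correlation at most $r\le1/2$, and suppose $\limsup_k\lambda>\log(1/R)$ for some $R<1$. By Lemma 2(c), for infinitely many $k$ there are $|z_k|\le R$ and unit vectors $q_k$ with $G(z_k)q_k=0$. Here $F$ and $G$ are the filters for context length $k$.

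Put $u_k=(Fq_k,Gq_k)$. Equation (9) gives $\|u_k-u_k(0)\|_2\le r\|u_k\|_2$, so $(u_k)$ is bounded in $H^2$. Along a subsequence, $z_k\to z_*$ and $u_k\to u=(f,g)$ weakly, hence locally uniformly in the disc. The limit satisfies
$$g(z_*)=0,\qquad\|g(0)\|=1,\qquad\|f(0)\|\le(1-r^2)^{-1/2}.\tag{16}$$

Let $Mu=(\Gamma^*g,\Gamma f)$, so $\|M\|_\infty\le r$. For fixed $j\ge1$, the functions $z^jq$ belong to both context spaces once $k>j$. Passing to the limit in (9) shows that $u-Mu$ has no positive frequencies. Equivalently, it is the conjugate of an $H^2$ function.

*Step 2: a bound that holds around every point.* Composition with a disc automorphism $\varphi$ preserves $H^2$. Therefore $\tilde u=u\circ\varphi$ and $\tilde M=M\circ\varphi$ satisfy
$$\tilde u-\tilde u(0)=P_{\ge1}(\tilde M\tilde u).$$
In particular, $\|\tilde u-\tilde u(0)\|_2\le2r\|\tilde u(0)\|$. For $|s|<1$,
$$\tilde u(s)-\tilde u(0)=\int\tilde M\tilde u\,\frac{s\bar z}{1-s\bar z}\,dm.$$
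Split $\tilde u$ into $\tilde u(0)$ and $\tilde u-\tilde u(0)$. Bound the first part by (3) and the second by Cauchy–Schwarz. For $|s|\le1-r^2$, this gives
$$\|\tilde u(s)-\tilde u(0)\|\le\delta_r\|\tilde u(0)\|,\qquad\delta_r=r\Big(\frac2\pi\log\frac1r+4\Big).$$

Normalize hyperbolic distance by $\operatorname{dist}(0,s)=\log\frac{1+|s|}{1-|s|}$, and put $D=2\log(1/r)$. Since $\varphi$ was arbitrary,
$$\|u(z')-u(z)\|\le\delta_r\|u(z)\|\qquad\text{whenever }\operatorname{dist}(z,z')\le D.$$

*Step 3: adding the angles.* Take $r$ small enough that $\delta_r<1$. Then $u$ never vanishes. Over hyperbolic distance $D$, its direction in $\mathbb R^{4d}$ turns by at most $\arcsin\delta_r$. By (16), the angle between $u(0)$ and $u(z_*)$ is at least $\arctan\sqrt{1-r^2}$. Subdividing the geodesic from $0$ to $z_*$ gives
$$\operatorname{dist}(0,z_*)\ge D\Big(\frac{\arctan\sqrt{1-r^2}}{\arcsin\delta_r}-1\Big)=\frac{\pi^2/4-o(1)}r.$$
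The $o(1)$ term depends only on $r$. Thus
$$1-R\le1-|z_*|\le2\exp\Big(-\frac{\pi^2/4-o(1)}r\Big).$$
This holds whenever $\log(1/R)<\limsup_k\lambda$, which proves the upper bound. ∎

**Proof of Corollary 1.** The first two assertions hold because the conditional covariance of $(x_0,y_0)$ is a multiple of the identity.

Write the residual $(y_0-m_Y)-\theta(x_0-m_X)$ as $\zeta[G_\theta]-\epsilon[F_\theta]$. Then $G_\theta+\mathrm iF_\theta$ solves (14) with constant term $1+\mathrm i\theta$. The solution is unique because $W>0$, so it equals $\frac{1+\mathrm i\theta}{1+\mathrm i}\phi$.

Multiply $\psi$ by the same factor, and repeat Step 3 of the proof of Theorem 4(a) with
$$N=\exp\big((\pi/2-\arctan\theta)/\nu\big)\in[N_r,N_r^3].$$
The approximation error and the negative value at $s_1$ are both multiplied by $|1+\mathrm i\theta|/\sqrt2$. Hence $G_\theta$ has a zero in $(0,1)$. The fresh noise in (10) is independent of the source and enters the rollout through $1/G_\theta$, so $\lambda>0$. ∎

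### A.5 The critical correlation

**Proof of Theorem 2.** If $r\log(2k\tau)\le1/220$, Theorem 1 bounds $\|\hat y_n\|_{L^2}$ uniformly in $n$. This proves the lower bound on $r_\star$.

For the upper bound, it suffices to treat $d=1$, since appending independent white coordinates leaves the first coordinate of the rollout unchanged. As $r_\star\le1$, we may also assume that $k\tau$ exceeds a large constant.

*Case $k\ge\sqrt\tau$.* Here $k\tau\le k^3$. Choose $r$ with $N_r=k/500$. Theorem 4(a) gives
$$r_\star\le r\le\frac{\pi^2}{4\log(k/500)}\le\frac C{\log(2k\tau)}.\tag{17}$$

*Case $k<\sqrt\tau$.* Take $A=0$, $B=\rho$, and
$$\gamma_j=-\frac r{10j}\quad\text{for }k<|j|\le\tau,\qquad\gamma_j=0\quad\text{otherwise}.$$
A sum of $\sin(j\omega)/j$ over any interval of positive integers has modulus at most $1+\pi$. Indeed, the terms with $j\le1/|\omega|$ contribute at most $1$, and summation by parts bounds the rest by $\pi$. Thus $\|\Gamma\|_\infty\le r$.

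The context spans the same space as $\epsilon_{-k:-1}$, $\zeta_{-(k-1):-1}$ and $y_{-k}$. Because $\gamma_j=0$ for $|j|\le k$, the noise $\zeta_0$ is independent of the context. Hence $\Sigma_Y=1$ and $T\ge1$. Among the listed variables, $\epsilon_0$ is correlated only with $y_{-k}$. Their covariance is $-s$, where
$$s=\frac r{10}\sum_{k<j\le\tau}\frac{\rho^{j-k}}j\ge\frac r{40}\log\frac\tau{k+1},$$
using $\rho^\tau\ge1/4$ for $\tau\ge2$.

Let $\tilde y=y_{-k}-\mathbb E[y_{-k}\mid\epsilon_{-k:-1}]$. This variable is uncorrelated with the listed noises, and its variance $V$ is at most $1/(1-\rho^2)\le\tau$. Therefore $\mathbb E[\epsilon_0\mid c]=-s\tilde y/V$, and Lemma 1 gives
$$(1-\rho z)G(z)=1-\rho z-\frac{Ts}Vz^k.$$
At $z=1$, the right side is at most $(1-s)/\tau$.

Take $r=41/\log(\tau/(k+1))$, which is below one for large $\tau$. Then $s>1$, so $G$ has a zero in $(0,1)$, and the rollout explodes by Lemma 2(c). Finally, $\tau/(k+1)\ge\sqrt\tau/2$ and $k\tau\le\tau^{3/2}$ give $r\le C/\log(2k\tau)$. ∎

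*Remark (Constants for white processes).* When $\tau=1$, both projections are convolutions with a modulated Dirichlet kernel, whose $L^1$ norm is $\ell_k=(4/\pi^2)\log k+O(1)$. The first inequality in (12) then holds in the supremum norm, with $\ell_k$ in place of $p$. If $r\ell_k$ is at most a constant below $1/2$, it gives $\|G-I\|_\infty<1$ for large $k$, which excludes explosion. Together with (17),
$$\frac{\pi^2}8-o(1)\le r_\star(d,k,1)\log k\le\frac{\pi^2}4+o(1)\qquad(k\to\infty).$$
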